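# The LPV Model of Augmented Primal-Dual Gradient Flow: Sharp Small-Penalty Rates for Every Number of Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented primal-dual gradient flow for a smooth, strongly convex objective with $m$ affine inequality constraints can be embedded in a linear parameter-varying (LPV) system whose parameters vary arbitrarily fast. We determine how much any Lyapunov function for this model can gain over a common Lyapunov matrix. Fix the curvature bounds and a lower bound, but no upper bound, on the singular values of the constraint matrix. As the penalty parameter $\rho$ tends to zero, the worst-case decay rate of the model has order $1,\rho^{1/3},\rho^{1/3},\rho^{3/7}$ for $m=1,2,3,4$, and order $\rho^{1/2}$ for $m\ge5$. In the same worst-case limit, a common Lyapunov matrix gives order $\rho^{1/2}$ for every $m$, and for $m\ge5$ it is optimal within the factor $\sec(\pi/(m-2))$. The rate of the flow itself stays bounded away from zero.

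## 1. Introduction

Exponential rates for primal–dual dynamics with inequality constraints are usually derived from sector bounds on the gradient and the projection. For the augmented flow, Qu and Li (2019) proved global exponential stability with a quadratic Lyapunov function, and Dhingra et al. (2019) did so with integral quadratic constraints. As the penalty parameter $\rho$ tends to zero with the other data fixed, the explicit rate of Qu and Li has order $\rho^2$, and that of Ding and Jovanović (2019) has order $\rho$. Contraction estimates appear in Davydov et al. (2023) and Centorrino et al. (2026).

Li, Zhu and Nagahara (2026) treat the active-constraint selector as the parameter of a polytopic LPV system and look for a common Lyapunov matrix (CLM). They note that a constant matrix may be restrictive. For general switched systems it is (Dayawansa and Martin, 1999), and nonquadratic norms remove the loss (Molchanov and Pyatnitskiy, 1989). Those results do not say how much can be gained for this family.

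We determine the worst-case gain for small $\rho$, under global strong convexity and with no upper bound on the constraint matrix. With at most four constraints, nonquadratic functions gain a power of $\rho$, and we find that power exactly. With five or more, they gain asymptotically at most a factor of two. Our examples use an isotropic quadratic objective, so they also limit the LPV approach under the weaker convexity assumption of Li et al.

Section 2 states the results. Section 3 proves the convergence guarantees, Section 4 constructs matching examples, and Section 5 concludes.

## 2. Preliminaries & Main Results

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm and for the length of an interval, $\|\cdot\|$ for the spectral norm, and $T^+$ for the pseudoinverse. The $j$-th column of $T$ is $T_j$, and an index set used as a subscript selects columns or coordinates. The constants $0<\mu\le\ell$ and $\kappa>0$ are fixed, and $0<\rho\le1$. The relation $a\lesssim b$ means $a=O(b)$, $a\asymp b$ means $a\lesssim b\lesssim a$, and $a\gg b$ means $b=o(a)$. Unless stated otherwise, implied constants depend only on $\mu,\ell,\kappa$.

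### 2.2 The LPV model

For the problem of minimizing $f(x)$ subject to $T^\top x\le b$, with $T\in\mathbb R^{n\times m}$, the augmented flow is
$$
\dot x=-\nabla f(x)-T[\rho(T^\top x-b)+\lambda]_+,\qquad 
\rho\dot\lambda=[\rho(T^\top x-b)+\lambda]_+-\lambda. \tag{1}
$$

**Assumption 1.** The function $f$ is $\mu$-strongly convex and $\ell$-smooth, and $T^\top T\succeq\kappa I$.

From now on, $z=(x,\lambda)$ denotes the deviation from the equilibrium $(x^*,\lambda^*)$. As in Qu and Li (2019) and Li et al. (2026), it satisfies
$$
\dot z=H(F,\theta)z,\qquad 
H(F,\theta)=\begin{bmatrix}-F-\rho T\Theta T^\top&-T\Theta\\ \Theta T^\top&(\Theta-I)/\rho\end{bmatrix},\qquad \Theta=\operatorname{diag}(\theta). \tag{2}
$$
The *LPV model* allows all measurable $\theta(t)\in[0,1]^m$ and symmetric $F(t)$ with $\mu I\preceq F(t)\preceq\ell I$.

Let $\alpha(T)$ be the supremum of the $\alpha$ for which some $C$ gives $|z(t)|\le Ce^{-\alpha t}|z(0)|$ for all solutions. No Lyapunov function valid for the model, quadratic or not, certifies more. Every smaller $\alpha$ is certified by the norm $z(0)\mapsto\sup e^{\alpha t}|z(t)|$, where the supremum is over times and parameters.

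Let $\beta(T)\le\alpha(T)$ be the supremum of the $\alpha$ for which some $P\succ0$ satisfies $PH+H^\top P\preceq-2\alpha P$ for all $(F,\theta)$. This bounds, in particular, the output of the numerical search of Li et al. Define
$$
\alpha_m=\inf\alpha(T),\qquad \beta_m=\inf\beta(T),
$$
with the infima over all $n$ and all $T\in\mathbb R^{n\times m}$ with $T^\top T\succeq\kappa I$. Direct sums show that $\alpha_{m+1}\le\alpha_m$.

### 2.3 Worst-case rates

**Theorem 2.** For all sufficiently small $\rho$,
$$
\alpha_1\asymp1,\qquad \alpha_2\asymp\alpha_3\asymp\rho^{1/3},\qquad \alpha_4\asymp\rho^{3/7},\qquad \alpha_m\asymp\rho^{1/2}\quad(m\ge5).
$$

**Theorem 3.** For every fixed $m$, $\beta_m=(2+o(1))\sqrt{\mu\kappa\rho}$ as $\rho\to0$. If $m\ge5$, then
$$
1\le\frac{\alpha_m}{\beta_m}\le\sec\frac{\pi}{m-2}+o(1).
$$

The lower bounds on the rates are proved in Section 3 and the upper bounds in Section 4. We use the variables $u=\Theta(\lambda+\rho T^\top x)$ and $w=(I-\Theta)(\lambda+\rho T^\top x)/\rho$. Then (2) gives
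$$
\dot x=-Fx-Tu,\qquad \dot\lambda=T^\top x-w,\qquad u=\lambda+\rho\dot\lambda,\qquad u_jw_j\ge0, \tag{3}
$$
and hence
$$
-\tfrac12\tfrac{\mathrm d}{\mathrm dt}|z|^2=d:=x^\top Fx+\rho|\dot\lambda|^2+u^\top w. \tag{4}
$$

**Lemma 4.** Every solution with $|z|\le1$ satisfies
$$
|x||\dot\lambda|+\big|\tfrac{\mathrm d}{\mathrm dt}|x|^3\big|\lesssim d/\sqrt\rho, \tag{5}
$$
$$
\Big|\int_{t_1}^{t_2}\lambda\Big|\lesssim\rho+|x(t_1)|+|x(t_2)|+\int_{t_1}^{t_2}|x|. \tag{6}
$$
If $|p|\le1$ and $|\lambda_j|\ge2c>0$ whenever $p_j\ne0$, then
$$
|p^\top\dot\lambda|\le|Tp||x|+d/c. \tag{7}
$$

*Proof.* For (5), use $d\ge2\sqrt{\mu\rho}\,|x||\dot\lambda|$, a device of Modica and Mortola (1977), together with $x^\top\dot x=-d-\lambda^\top\dot\lambda$. For (6), integrate the first equation of (3) and apply $T^+$. For (7), note that $\rho|\dot\lambda|>c$ implies $|\dot\lambda|\le d/c$. Otherwise $|u_j|\ge c$ on the support of $p$, so $|p^\top w|\le d/c$. ∎

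Slow decay requires small $x$, and by (6) the vector $\lambda$ must then be reversed frequently. The exponents in Theorem 2 reflect the cheapest way to do this with $m$ constraints.

## 3. Exponential Convergence

### 3.1 Common Lyapunov matrix

**Proposition 5.** Uniformly in $m$, $\beta_m\ge(2-o(1))\sqrt{\mu\kappa\rho}$.

*Proof.* We use a variant of the cross term of Qu and Li (2019). Fix $0<c<1$, put $\varepsilon=2c\sqrt{\mu\kappa\rho}$, and let
$$
V=\tfrac12|z|^2+\varepsilon\big(\lambda^\top T^+x+\tfrac\rho2|\lambda|^2\big).
$$
By (3) and (4),
$$
\begin{aligned}
\dot V&=-d+\varepsilon(\dot\lambda^\top T^+x-\lambda^\top T^+Fx-|\lambda|^2)\\
&\le-(1-c^2)\mu|x|^2+\varepsilon\ell\kappa^{-1/2}|x||\lambda|-\varepsilon|\lambda|^2 .
\end{aligned}
$$
Since $V=(\frac12+o(1))|z|^2$, Young's inequality gives $\dot V\le-2(1-o(1))\varepsilon V$. Let $c\to1$. ∎

### 3.2 One constraint

**Proposition 6.** $\alpha_1\gtrsim1$.

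*Proof.* Let $|z(0)|=1$ and $\xi=T^+x$, so that $|\xi|\le|x|/|T|$. Then
$$
\tfrac{\mathrm d}{\mathrm dt}\big(\xi\lambda|\lambda|+\tfrac\rho3|\lambda|^3\big)=-|\lambda|^3+2\xi|\lambda|\dot\lambda+O(|x|).
$$
By (3), $|\lambda\dot\lambda|\le|T||u||x|+d$. Thus $|\xi\lambda\dot\lambda|\lesssim|u||x|^2+d\lesssim d$.

Suppose that $\int_0^Ld\le1/8$. Integration gives $\int_0^L|\lambda|^3\lesssim1+\sqrt L$. On the other hand, $|z|^2\ge3/4$ on $[0,L]$, so
$$
|\lambda|^3\ge\tfrac32\lambda^2-\tfrac12\ge\tfrac58-\tfrac32|x|^2 .
$$
These bounds are incompatible when $L$ is a large constant. Hence $|z(L)|^2\le3/4$. ∎

### 3.3 Two or three constraints

In this subsection and the next we argue by contradiction, along a sequence of solutions with $m$ fixed and $\rho\to0$. Both $n$ and $T$ may vary. We pass to subsequences freely, and constants may depend on the sequence but not on its index.

Let $\tau=\rho^\gamma$ with $1/6\le\gamma<1$. An interval $J$ of length $\tau$ is *quiet* if $1-o(1)\le|z|\le1$ on $J$ and $\int_Jd=o(\tau^3)$. Each outer third of such a $J$ contains a time at which $|x|=o(\tau)$. Let $J'$ be the interval between these two times. By (5) and (6),
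$$
\sup_J|x|\to0,\qquad \int_{J'}\lambda=o(\tau). \tag{8}
$$

A *passage* is a sequence of intervals $\mathcal I\subset J'$ such that $\lambda(\mathcal I)$ converges in the Hausdorff metric to a set $C$ with more than one point. The set $C$ is a connected subset of the unit sphere. By (8), $J'$ itself is a passage along a subsequence. The Cauchy–Schwarz inequality gives
$$
|\mathcal I|\gtrsim\Big(\int_J|\dot\lambda|^2\Big)^{-1}\gg\rho/\tau^3. \tag{9}
$$
A passage can be shrunk so that its limit lies in any small ball centered on $C$. To do so, follow the curve from a point near the center, forward or backward in time, until it leaves the ball.

**Lemma 7.** A quiet sequence contains a passage for which the coordinates in some set $S$ vanish on $C$, the others have no zero on $C$, and $2\le|S|\le m-2$.

*Proof.* Let $p_1,\dots,p_m$ be orthonormal right singular vectors of $T$, with singular values $\sigma_1\ge\dots\ge\sigma_m$, and assume $p_i\to\bar p_i$. Shrink the passage until each linear form $\lambda_j$ and $\bar p_i^\top\lambda$ vanishes either everywhere or nowhere on $C$. This defines $S$. Since $C$ is connected and is not a point, $|S|\le m-2$.

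Let $k$ be the first index with $\bar p_k^\top\lambda\ne0$ on $C$, so that $C\subset\operatorname{span}(\bar p_k,\dots,\bar p_m)$. As $|\mathcal I|\gg\rho$, equations (3) and (8) give
$$
\sigma_k|\mathcal I|\lesssim\sigma_k\Big|\int_{\mathcal I}p_k^\top u\Big|\le\Big|T\int_{\mathcal I}u\Big|\lesssim\sup_J|x|\to0 .
$$
By (7), $\int_{\mathcal I}|p^\top\dot\lambda|\to0$ for unit vectors $p\in\operatorname{span}(p_k,\dots,p_m)$ with $p_S=0$. If $|S|\le1$, the condition $p_S=0$ has codimension at most one, so $C$ lies on a line. A line meets the sphere in at most two points, which is a contradiction. ∎

**Corollary 8.** For small $\rho$, $\alpha_2\ge\alpha_3\gtrsim\rho^{1/3}$.

*Proof.* Take $\tau=\rho^{1/6}$. For $m=3$, Lemma 7 excludes quiet sequences. Hence $|z(0)|=1$ implies $\int_0^\tau d\gtrsim\tau^3$, uniformly over all solutions, and $\alpha_3\gtrsim\tau^2$. ∎

### 3.4 Four constraints

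For $m=4$, Lemma 7 allows quiet motion along a circle. We show that $T$ determines a cap on this circle, of some length $\delta$. A short cap makes travel around the circle expensive, and a long cap is expensive to cross.

**Proposition 9.** For small $\rho$, $\alpha_4\gtrsim\rho^{3/7}$.

*Proof.* Put $h=\rho^{1/14}$ and $\tau=h^3$. If every solution with $|z(0)|=1$ has a time $t\in[\tau,1]$ with $\int_0^td\ge\varepsilon h^6t$, then iteration gives $\alpha(T)\ge\varepsilon h^6$. So if the proposition fails, there is a sequence of solutions with $|z(0)|=1$ and
$$
\int_0^td=o(h^6t)\quad\text{uniformly for }\tau\le t\le1. \tag{10}
$$
The integrals of $|x|$, $|\dot\lambda|^2$ and $|x||\dot\lambda|$ over $[0,t]$ are then $o(h^3t)$, $o(h^{-8}t)$ and $o(t/h)$, respectively.

**Step 1: the form of $T$.** Apply Lemma 7 to the quiet interval $J=[0,\tau]$. After relabeling, $S=\{3,4\}$ and $C$ is a circular arc in the plane of the coordinates $B=\{1,2\}$. Write
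$$
T_B=T_0+G,\qquad G=-T_SV,\qquad T_S^\top T_0=0,\qquad V\in\mathbb R^{2\times2}.
$$

Take a passage in a small ball around a point of $C$. By (9), it lasts $\gg h^5$. Its outer thirds therefore contain times $t_1,t_2$ with $|x|=o(h^2)$, and
$$
\Big|T_0\int_{t_1}^{t_2}u_B\Big|\le\Big|T\int_{t_1}^{t_2}u\Big|=o(h^2).
$$
The mean of $u_B$ over $[t_1,t_2]$ is within $o(1)$ of the ball. Using two linearly independent points of $C$, we obtain $\|T_0\|=o(h^{-3})$.

For every unit $p\in\mathbb R^2$, the oscillation of $p^\top\lambda_B$ on a passage is $\gtrsim1$. Since $\int_J|x|=o(h^6)$, inequality (7) gives $|T_Bp|\gg h^{-6}$, and hence $|Gp|\gg h^{-6}$. Thus $V$ is invertible and $\|T_S^+\|\le h^6v$, where $v=\|V\|$.

**Step 2: $\lambda_S$ is small.** For $\eta=\lambda_S-V\lambda_B$, equation (3) gives
$$
\tfrac{\mathrm d}{\mathrm dt}\big(\eta^\top T_S^+x+\tfrac\rho2|\eta|^2\big)=-|\eta|^2+\dot\eta^\top T_S^+x-\eta^\top T_S^+Fx .
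$$
Consequently,
$$
\int_{t_1}^{t_2}|\eta|^2\lesssim h^6v(1+v)\Big(|x(t_1)|+|x(t_2)|+\int_{t_1}^{t_2}|x|(1+|\dot\lambda|)\Big)+h^{14}(1+v)^2. \tag{11}
$$
On $J'$, the large parenthesis is $o(h^2)$.

Let $j\in S$ index the longer row of $V$. Shrink the passage so that $|\lambda_1|,|\lambda_2|\ge2c$ and $|(V\lambda_B)_j|\ge2cv$ on it, for a constant $c>0$. If $v\ge1$, then $\int_{J'}|\eta|^2\gg v^2h^5$ by (9), contradicting (11). So $v<1$.

Choose a unit vector $p_B$ orthogonal to the other row of $V$, and put $p=(p_B,Vp_B)$. Then $Tp=T_0p_B$, and $p^\top\lambda$ has oscillation $\gtrsim1$ on the passage. There are two cases at each time.

- If $|u_j|\ge cv$, then $|p_jw_j|\lesssim d$, and the proof of (7) gives $|p^\top\dot\lambda|\lesssim\|T_0\||x|+d$.
- If $|u_j|<cv$, then $|\eta|+\rho|\dot\lambda|\ge cv$, so $|p^\top\dot\lambda|\lesssim(|\eta||\dot\lambda|+d)/v$.

The first bound has integral $o(1)$. Hence $v\lesssim\int_{J'}(|\eta||\dot\lambda|+d)$. By (11) and Cauchy–Schwarz, $v^2=o(h^3v+h^9)$, so $v=o(h^3)$. Applying (11) on $[0,t]$, with $|x|\le1$ at the endpoints, now gives
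$$
\int_0^t|\lambda_S|^2=o(h^6t)\qquad(\tau\le t\le1). \tag{12}
$$

**Step 3: test functions.** We collect the error terms in
$$
r=h^{-7}d+|\lambda_S||\dot\lambda|+h^{-3}|x| .
$$
By (10) and (12), $\int_0^tr=o(t/h)$ for $\tau\le t\le1$. By (5), $|x||\dot\lambda|\lesssim r$.

Let $y$ be the orthogonal projection of $x$ onto the plane $\mathcal Y=\operatorname{range}T_S$. Put $q=G^\top y$ and $E=-Gu_B$. From (3),
$$
\dot y=E-T_Su_S+O(|x|),\qquad q=\dot\lambda_B+w_B-T_0^\top x,
$$
$$
|u_jT_j^\top y|\le r\quad(j\in S),\qquad |u_iq_i|\lesssim|\dot\lambda|+r\quad(i\in B).
$$

Call a time *regular* if $d\le h^{-10}$. At all other times, $|\dot\lambda|+|u_B|/\rho\lesssim r$. At regular times, $|u_B-\lambda_B|\le h^2$. If in addition $|\lambda_1|,|\lambda_2|\gtrsim h$, then $|w_B|\lesssim d/h$, so
$$
|q-\dot\lambda_B|\lesssim r,\qquad |E^\top y|\lesssim|q|\lesssim h^{-12}. \tag{13}
$$

Let $D_S(y)$ be the distance in $\mathcal Y$ to the union of the lines $T_j^\top y=0$, $j\in S$. Define $D_B(y)$ in the same way for the lines $q_i=0$, $i\in B$. Put $R=1/(\rho\|G\|)$. Call $\Phi\in C^1(\mathcal Y)$ *admissible* if $\Phi(0)=0$ and
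$$
\nabla\Phi=k(y)y+\zeta(y),\qquad |k|\lesssim1,\qquad|\zeta|\lesssim\min(D_S,\,R+D_B),
$$
with $k$ scalar. In that case $|T_j^\top\nabla\Phi|\lesssim|T_j^\top y|$ for $j\in S$, and $|G_i^\top\nabla\Phi|\lesssim|q_i|+1/\rho$ for $i\in B$. Therefore
$$
\dot\Phi=\begin{cases}E^\top\nabla\Phi+O(r)&\text{at regular times},\\ O(r)&\text{at other times}.\end{cases} \tag{14}
$$

**Step 4: the cap.** Choose unit vectors $y_3,y_4\in\mathcal Y$ with $T_j^\top y_j=0$ and $y_3^\top y_4\ge0$. The unit vectors $a_j=G^\top y_j/|G^\top y_j|$ are linearly independent. The *cap* is the arc of unit vectors $\nu$ with $a_3^\top\nu<0$ and $a_4^\top\nu<0$. Its length is $\delta_*=\pi-\angle(a_3,a_4)$. Set $\delta=\max(\delta_*,h)$.

We avoid three lines in $\mathbb R^2$: the two axes and a right singular direction for the smaller singular value of $G$. Fix $\nu$ in the middle third of the cap, at distance $\gtrsim\delta_*$ from these lines. Then $|G\nu|\gtrsim\delta_*\|G\|$. Fix also a unit vector $p\perp\nu$ and an arc $\mathcal A$ of constant length, within angle $\pi/4$ of $p$ and at constant distance from the three lines.

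We work on $[0,N\tau]$, where $N=\lceil\delta^2/h^2\rceil$. On this interval,
$$
\int r=o(\delta^2). \tag{15}
$$
This controls the variation of $|x|^3$ and of $|\lambda_S|^2$, so $|\lambda_B|\to1$ uniformly.

At least half of the $N$ consecutive windows of length $\tau$ dissipate at most twice the average. These windows are quiet, with uniform estimates. By (8), in the interval $J'$ of each such window, the direction of $\lambda_B$ sweeps an angle of at least $\pi-o(1)$. It therefore traverses a third of $\mathcal A$ or of $-\mathcal A$ during some interval $\mathcal I$, without leaving that arc.

**Step 5: each traversal is slow.** We claim that
$$
\int_{\mathcal I}|\dot\lambda|\gtrsim1/\delta. \tag{16}
$$
This is immediate if $\delta\ge1/10$. Otherwise, one of $a_3,a_4$ is within angle $\delta$ of $p$ and the other is within angle $\delta$ of $-p$. At regular times in $\mathcal I$, we then have $|E|\asymp\|G\|$ and $|E^\top y_j|\asymp|G^\top y_j|$. Moreover, $E^\top y_3$ and $E^\top y_4$ have fixed, opposite signs. Thus the line $E^\perp$ passes through the cone $\mathcal K$ generated by $y_3,y_4$, whose angle $\varphi$ is at most $\pi/2$.

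It follows that
$$
|(G\nu)^\top y_j|\lesssim\delta|E^\top y_j|\le\delta|E|\sin\varphi .
$$
The basis dual to $y_3,y_4$ has norms $1/\sin\varphi$, so $|G\nu|\lesssim\delta|E|$. Comparing $y$ with the nearest point of $\mathbb Ry_3\cup\mathbb Ry_4$ gives $|\nu^\top q|\lesssim\delta(|E^\top y|+|E|D_S)$. Since $\delta|E|R\gtrsim h^{-13}\gg|q|$, we may truncate this to
$$
|\nu^\top q|\lesssim\delta\big(|E^\top y|+|E|\min(D_S,R)\big). \tag{17}
$$

Let $\vartheta$ be the polar angle on $\mathcal Y$. Define $\Psi$ to vanish on the ray through $y_3$, with
$$
\partial_\vartheta\Psi=\pm|y|R\tanh(D_S/R)\ \text{ on }\pm\mathcal K,\qquad \partial_\vartheta\Psi=0\ \text{ elsewhere}.
$$
The angular integral over a full turn is zero, and the radial derivative is $O(|y|)$. So $\Psi$ is admissible, with $\zeta$ the angular part of its gradient.

The angular component of $E$ has one fixed sign on $\mathcal K$ and the opposite sign on $-\mathcal K$. Replacing $\Psi$ by $-\Psi$ if necessary, we obtain $E^\top\zeta\ge0$ and
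$$
|E|\min(D_S,R)\lesssim|E^\top y|+E^\top\zeta. \tag{18}
$$
Inside $\pm\mathcal K$, this follows by splitting $E$ into radial and angular parts. Outside, $D_S$ is at most the distance $|E^\top y|/|E|$ from $y$ to $E^\perp$.

By (13)–(15), the integral of the right side of (18) over the regular times in $\mathcal I$ is $\lesssim\int_{\mathcal I}|\dot\lambda|+o(1)$. Then (17) yields
$$
1\lesssim\int_{\mathcal I}|\nu^\top\dot\lambda_B|\lesssim\delta\int_{\mathcal I}|\dot\lambda|+o(1),
$$
which proves (16). In a quiet window $\int|\dot\lambda|^2=o(h^{-5})$, so Cauchy–Schwarz gives
$$
|\mathcal I|\gg h^5/\delta^2. \tag{19}
$$
As $|\mathcal I|\le h^3$, this forces $\delta=\delta_*>h$.

**Step 6: the direction of $\lambda_B$ never equals $\pm\nu$ on $[0,N\tau]$.** Suppose it does. By the symmetry $z\mapsto-z$, assume that it reaches $\nu$. It also visits $\pm\mathcal A$. So, for any small constant $c_0$, there is an interval on which it stays within $c_0\delta$ of $\nu$ and $\int|\dot\lambda_B|\gtrsim\delta$. Split this path into thirds by length. Since $\int|x||\dot\lambda|=o(\delta^2)$, we can move the endpoints within the outer thirds so that $|x|=o(\delta)$ at both.

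Put $E^0=-G\nu$. The inequality
$$
g^\top E^0\gtrsim\delta|G^\top g| \tag{20}
$$
holds for $g=y_3,y_4$, and for every unit vector $g\in\mathcal Y$ within angle $\pi/4$ of $E^0$. Start with the quadrant bisected by $E^0$, and rotate it as little as needed to contain $y_3$ and $y_4$. Its edges form an orthonormal basis $g_1,g_2$. We can label them so that $g_2$ is within $\pi/4$ of $E^0$, and $g_1$ either makes angle $\pi/4$ with $E^0$ or is one of the $y_j$. Both satisfy (20).

Write $y=\xi_1g_1+\xi_2g_2$ and $E_i=g_i^\top E$. For small $c_0$, inequality (20) gives $E_i/(g_i^\top E^0)\in[\frac23,\frac43]$ at regular times. Hence
$$
0<E_1\le2E_2,\qquad E_2R\gg|q|,\qquad E_1|\xi_1|+E_2|\xi_2|\gtrsim\delta|q|. \tag{21}
$$

Let $\psi(s)=2\int_0^s\min(s',R)\,\mathrm ds'\le s^2$. Let $\chi$ be smooth and nondecreasing, with bounded derivative, rising from $0$ to $1$ on a subinterval of $[\frac18,\frac14]$. Choose this subinterval at constant distance from the values of $-\xi_1/\xi_2$ on the two lines $q_i=0$. Define an odd $C^1$ function by
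$$
\Phi=\begin{cases}\frac12|y|^2,&\xi_1,\xi_2\ge0,\\[2pt]
-\frac12|y|^2+\chi(\xi_1/|\xi_2|)\big(|y|^2-\psi(|\xi_2|)\big),&\xi_1\ge0>\xi_2.\end{cases}
$$
In the second region,
$$
\nabla\Phi=(2\chi-1)y+2\chi\min(|\xi_2|,R)\,g_2+(|y|^2-\psi)\nabla\chi .
$$
Where $\chi\ne0$, we have $D_S\ge|\xi_2|/8$. Where $\nabla\chi\ne0$, we have $D_S,D_B\gtrsim|y|$. So $\Phi$ is admissible.

Both components of $\nabla\chi$ are nonnegative. In the second region it follows that
$$
E^\top\nabla\Phi\ge\chi\big[E^\top y+2E_2\min(|\xi_2|,R)\big]+(1-\chi)\big[-E^\top y\big].
$$
The first bracket equals $E_1\xi_1+E_2|\xi_2|$ if $|\xi_2|\le R$, and is at least $|q|$ otherwise. Where $\chi<1$, we have $E_1\xi_1\le E_2|\xi_2|/2$, so the second bracket is at least $(E_1\xi_1+E_2|\xi_2|)/3$. By (21), $E^\top\nabla\Phi\gtrsim\delta|q|$. The same bound holds in the first region, and hence everywhere because $\nabla\Phi$ is even.

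Integrating (14), and using (13) and (15), gives $\delta^2\lesssim\delta\int|\dot\lambda_B|=o(\delta^2)$. This contradiction completes Step 6.

**Step 7: conclusion.** By Step 6, $p^\top\lambda_B$ has constant sign on $[0,N\tau]$. Let $[t_1,t_2]$ be the smallest interval containing the intervals $J'$ of all the selected windows. By (19),
$$
\Big|\int_{t_1}^{t_2}p^\top\lambda_B\Big|\gg Nh^5/\delta^2\ge h^3 .
$$
By (6) and (10), the same integral is $o(h^3)$. This contradiction proves the proposition. ∎

### 3.5 Discussion

The deterioration in Theorem 2 comes from the embedding. The model keeps the sign condition in (3) but forgets that $u$ and $w$ are linked by one fixed monotone relation. A multiplier of the type introduced by Zames and Falb (1968) recovers this information.

**Proposition 10.** Under Assumption 1 and for $0<\rho\le1$, the flow (1) satisfies $|z(t)|\le2e^{-ct}|z(0)|$, where $c>0$ depends only on $\mu,\ell,\kappa$.

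*Proof.* Put $s=b-T^\top x^*\ge0$, so that $s^\top\lambda^*=0$. Along (1),
$$
u+\lambda^*\ge0,\qquad w-s\le0,\qquad (w-s)^\top(u+\lambda^*)=0 .
$$
Let $\dot\nu=u-\nu$ with $\nu(0)=0$. Then $\nu+\lambda^*\ge0$, so $\int_0^tw^\top\dot\nu\ge s^\top\nu(t)\ge0$.

The vector $\zeta=T\nu+x$ satisfies $\dot\zeta=-\zeta+(I-F)x$. By (4), the $L^2$ norms of $x,\zeta,\dot\zeta,\nu$ are all $O(|z(0)|)$. Thus
$$
\int_0^t\dot\lambda^\top\dot\nu\le\int_0^tx^\top(\dot\zeta-\dot x)\lesssim|z(0)|^2 .
$$
For $\xi=\lambda-\nu$, we have
$$
(1-\rho)^2\dot\lambda^\top\dot\nu=(\xi+\dot\xi)^\top(\xi+\rho\dot\xi)\ge|\xi|^2+(1+\rho)\xi^\top\dot\xi .
$$
Hence $\int_0^\infty|z|^2\le C|z(0)|^2$. Since $|z|$ is nonincreasing, it halves on every interval of length $4C$. ∎

## 4. Matching Examples

Throughout this section $F\equiv\mu I$ and $\sigma=\sqrt\kappa$. Taking $\theta=0$ gives $\alpha_1\le\mu$. The other examples borrow three ideas from other fields: decoupling by sign-reversing pulses (Viola and Lloyd, 1998), adiabatic transfer (Bergmann et al., 1998), and averaging in switched power converters (Middlebrook and Ćuk, 1976).

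### 4.1 Constraints as switches

Let $v_1,\dots,v_N\in\mathbb R^k$ have common norm $\Omega$. For $x,\lambda\in\mathbb R^k$ and $y\in\mathbb R$, consider
$$
\begin{aligned}
\dot x&=-(\mu+\rho\sigma^2)x-\sigma\lambda-\rho\sigma vy,\\
\dot y&=-(\mu+\rho\Omega^2)y-v^\top(\lambda+\rho\sigma x),\\
\dot\lambda&=\sigma x+vy .
\end{aligned} \tag{22}
$$
A *schedule* has finitely many pieces. On each piece, either $v(t)\in\operatorname{conv}(v_1,\dots,v_N)$ is continuous, or the system is *off*: $y$ is reset to zero and $v=0$. An off piece may have zero duration.

**Lemma 11.** If the transition matrix of a schedule of duration $L>0$ has spectral radius at least $e^{-\alpha L}$, then $\alpha_{k+N}\le\alpha$.

*Proof.* Schedules can be repeated periodically, and the spectral radius is continuous. It therefore suffices to reproduce the nonzero eigenvalues in (2) approximately.

The matrix $M(v)$ of (22) is affine in $v$. By the Lie product formula, we may assume that $v$ is piecewise constant with values $v_a$, $0\le a\le N$, where $v_0=0$ means off. We may also assume that all durations are positive and that $\sigma$ is slightly larger than $\sqrt\kappa$.

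Take linearly independent unit vectors $\eta_1,\dots,\eta_N\in\mathbb R^N$, put $\eta_0=0$, and set
$$
U=[\eta_1\cdots\eta_N]^{-\top},\qquad W=U[v_1\cdots v_N]^\top,\qquad T=\begin{bmatrix}\sigma I_k&0\\W&RU\end{bmatrix}.
$$
As $R\to\infty$, $\|T^{-1}\|\to1/\sigma$. Thus $T^\top T\succeq\kappa I$ for large $R$.

In mode $a$, take $\theta_i=1$ for $i\le k$. Take $\theta_{k+j}=g/(\rho R^2)$ for $j\ne a$, and $\theta_{k+j}=0$ for $j=a$. For fixed $g>0$ and $R\to\infty$,
$$
H\to\operatorname{blkdiag}(H_0-gD_a,\,-I_N/\rho),\qquad D_a=\operatorname{blkdiag}\Big(0,\sum_{j\ne a}U_jU_j^\top,0\Big).
$$
Here $H_0$ is the matrix (2) for the first $k$ columns of $T$, with $\Theta=I$.

Let $Q_a=\operatorname{blkdiag}(I_k,\eta_a,I_k)$, so that $Q_aQ_a^\top$ is the orthogonal projection onto $\ker D_a$. Solutions of $\dot z=(H_0-gD_a)z$ are bounded on bounded intervals, uniformly in $g$. By variation of constants, their component orthogonal to $\ker D_a$ is $O(e^{-cgt}+1/g)$, with constants independent of $g$. Since $W^\top\eta_a=v_a$, it follows that
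$$
e^{t(H_0-gD_a)}\to Q_ae^{tM(v_a)}Q_a^\top\qquad(g\to\infty,\ t>0).
$$
In the cyclic product of these limits, consecutive modes are joined by $Q_{a'}^\top Q_a=\operatorname{blkdiag}(I,\eta_{a'}^\top\eta_a,I)$. This factor resets $y$ if either mode is off. Otherwise it tends to $I$ as $\eta_1,\dots,\eta_N$ approach a common vector. Choose first the $\eta_a$, then $g$, and finally $R$. ∎

### 4.2 Two, three and four constraints

Take $\Omega=\rho^{-1/2}$. We compare (22) with the *lossless system*
$$
\dot y=-v^\top\lambda,\qquad\dot\lambda=vy,
$$
whose state is $\psi=(y,\lambda)$ and which has the same resets.

**Lemma 12.** Consider schedules of duration $\asymp\tau\to0$ with a bounded number of resets. Suppose that the lossless transition matrix is $-\psi_0\psi_0^\top$, with $|\psi_0|=1$, and that the lossless solution $\psi^\circ$ starting at $\psi_0$ satisfies $\int(y^\circ)^2\lesssim\tau^3$. Then $\alpha_{k+N}\lesssim\tau^2$.

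*Proof.* System (22) is a bounded perturbation of the lossless system together with $\dot x=0$. Its transition matrix is therefore $\operatorname{blkdiag}(I,-\psi_0\psi_0^\top)+O(\tau)$. This matrix has a real eigenvalue $\chi=-1+O(\tau)$ with eigenvector $(0,\psi_0)+O(\tau)$, normalized by $\psi_0^\top\psi(0)=1$.

Along the corresponding solution, $|x|+|y-y^\circ|\lesssim\tau$. Hence $\int(|x|^2+y^2)\lesssim\tau^3$.

The perturbation in the equations for $\psi$ is $O(|x|+|y|)$, and its integral is $O(\tau^2)$. So $\chi\psi(0)=-\psi_0+O(\tau^2)$, which gives $\psi=\psi^\circ+O(\tau^2)$ throughout. Since $\psi^\circ$ keeps its norm, $y^\circ=0$ at every reset. Each reset therefore removes $O(\tau^4)$ from $|x|^2+|\psi|^2$. Between resets, the derivative of this quantity is $O(|x|^2+y^2)$. Thus $1-\chi^2=O(\tau^3)$, and Lemma 11 applies. ∎

**Proposition 13.** For small $\rho$, $\alpha_3\le\alpha_2\lesssim\rho^{1/3}$ and $\alpha_4\lesssim\rho^{3/7}$.

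*Proof.* For $m=2$, take $k=N=1$ and $\tau=\rho^{1/6}$. Stay off for time $\tau$, then apply $v=\Omega$ for time $\pi/\Omega$. The pulse reverses $\lambda$, and $\int(y^\circ)^2\lesssim1/\Omega=\tau^3$. Lemma 12 applies.

For $m=4$, take $k=N=2$, $h=\rho^{1/14}$, $\tau=h^3$, and the two vectors $\Omega(\pm\cos h,\sin h)$. The available controls are $v=(a,\Omega\sin h)$ with $|a|\le\Omega\cos h$. On $[0,\tau]$, prescribe
$$
\lambda_2=-\cos(3h)\cos\frac{\pi t}{\tau},\qquad y=\frac{\dot\lambda_2}{\Omega\sin h},
$$
$$
\lambda_1=\sqrt{1-\lambda_2^2-y^2},\qquad a=-\frac{\dot y+\lambda_2\,\Omega\sin h}{\lambda_1}.
$$
These functions solve the lossless system exactly. We have $y=O(h^3)$, $\dot y=O(1)$ and $\lambda_1\ge2h$. Therefore $|a|\le\Omega/2+O(1/h)$, so the control is available. Also, $y=0$ at both endpoints.

Write $n(\vartheta)=(\sin\vartheta,\cos\vartheta)$. This sweep carries $\lambda$ from $-n(-3h)$ to $n(3h)$. For $h\le|\vartheta|\le3h$, the control $\Omega\sin h\,(-\cot\vartheta,1)$ is available. It rotates $\psi$ about the axis $(0,n(\vartheta))$ at angular speed $\asymp\Omega$. Half-turns with $\vartheta=h$ and then $\vartheta=-2h$ give
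$$
n(3h)\mapsto n(-h)\mapsto n(-3h)=-\lambda(0).
$$
They last $O(h^7)$ and have $|y|=O(h)$.

Finish with a reset, a quarter-turn with $\vartheta=-3h$, and another reset. These three operations compose to the orthogonal projection onto the last axis. The lossless transition matrix is thus $-\psi_0\psi_0^\top$ with $\psi_0=(0,\lambda(0))$, and $\int(y^\circ)^2\lesssim h^9=\tau^3$. Lemma 12 gives $\alpha_4\lesssim h^6$. ∎

### 4.3 Five or more constraints

With $N\ge3$, the convex hull of the $v_a$ can surround the origin, and $\lambda$ can rotate steadily.

**Proposition 14.** Put $g=\sqrt{\mu\kappa\rho}$. As $\rho\to0$, $\beta_m\le(2+o(1))g$ for every $m$, and $\alpha_m\le\big(2\sec\frac{\pi}{m-2}+o(1)\big)g$ for every $m\ge5$.

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Fix $0<c\le1$ and $A>2/c$. Let $s=-\alpha+i\omega$, where $\alpha=Ag$ and $\rho\omega^2=cg$. Set
$$
u=e^{st},\qquad\lambda=\frac{u}{1+\rho s},\qquad x=-\frac{\sigma u}{s+\mu},\qquad Y=\frac{s}{1+\rho s}+\frac{\kappa}{s+\mu}.
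$$
Then $\dot x=-\mu x-\sigma u$, $\dot\lambda-\sigma x=Yu$, and $\lambda+\rho\sigma x=(1-\rho Y)u$. Expansion in $\rho$ gives
$$
-\operatorname{Re}Y=(A-c-1/c+o(1))g>0,\qquad\rho|Y|^2=(c+o(1))g .
$$

For $m\ge5$, take $k=2$, $N=m-2$, $v_a=\Omega e^{2\pi ia/N}$ and $c=\cos(\pi/N)$. The convex hull of the $v_a$ contains the disk of radius $c\Omega$. The functions above solve (22) with
$$
y=y_0e^{-\alpha t},\qquad v=\frac{Ye^{i\omega t}}{y_0},\qquad y_0^2=\frac{\rho|Y|^2-\operatorname{Re}Y}{\mu-\alpha+\rho\Omega^2}.
$$
For small $\rho$,
$$
\lim_{\Omega\to\infty}\frac{|v|^2}{\Omega^2}=\frac{\rho|Y|^2}{\rho|Y|^2-\operatorname{Re}Y}=\frac{c}{A-1/c}+o(1)<c^2 .
$$
So $v$ lies in the convex hull when $\Omega$ is large. Lemma 11, with $L=2\pi/\omega$, gives $\alpha_m\le Ag$.

For $\beta_m$, take $c=1$ and $T=\sigma I_m$. A CLM with rate $\beta$ restricts to a CLM $P$ for the scalar system in $(x_1,\lambda_1)$. Then $P\otimes I_2$ certifies rate $\beta$ for (2) with $T=\sigma I_2$ and *any symmetric* $0\preceq\Theta\preceq I_2$, as one sees by diagonalizing $\Theta$. Our rotating solution solves that system with
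$$
\Theta=\frac{uu^\top}{|u|^2(1-\rho\operatorname{Re}Y)} .
$$
Hence $\beta\le Ag$. In both cases, let $A\downarrow2/c$. ∎

Together with Propositions 5, 6 and 9 and Corollary 8, these examples prove Theorems 2 and 3.

## 5. Conclusion

For strongly convex, smooth objectives and small penalties, the worst-case rate of the LPV model has exponent $0,\frac13,\frac13,\frac37$ for one to four constraints, and exponent $\frac12$ from five constraints onward. In this worst-case limit, richer Lyapunov functions improve the order of the CLM rate exactly when $m\le4$. For every $m\ge2$, recovering the rate of the flow requires information that the LPV model discards. Our examples use constraint matrices of large norm, and we have not determined the rates under a prescribed bound on that norm.
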